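# On-Policy Distillation without a Bound on Prefix Shift: Replay, Generalization, and Pass@k

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation repeatedly refits a student on responses sampled from its earlier checkpoints. A recent analysis of one round bounds the error through a chi-squared shift between prefix distributions, which can be exponential in the response length $H$ or infinite. We show that enough rounds remove this term, and we determine what replaces it.

First, suppose that each of $m\ge4H$ rounds reaches sequence-level training loss $\varepsilon$ on a replay mixture that is half uniform and half inversely proportional to age. For any teacher and any countable student class, the last student has squared Hellinger error $O(A\varepsilon)$ plus a description length term, where $A=\log m/\log(m/H)$. Ordinary dataset aggregation has the same guarantee under exact empirical minimization. Neither result assumes convexity, realizability, or a no-regret learner.

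Second, among guarantees based on training loss alone, no replay weights improve the order of $A$. The factor is $\Theta(H)$ for training on the latest batch and $\Omega(\sqrt H)$ for every sliding window, whereas $A\le2$ once $m\ge H^2$.

Finally, at population training loss $\varepsilon$, the worst-case student–teacher Pass@k gap is $\Theta(\min\{1,\sqrt{k\varepsilon}+kA\varepsilon\})$ with our replay weights. Without replay, $H$ replaces $A$.

## 1 Introduction

In on-policy distillation (OPD), a student samples responses, a teacher supplies next-token distributions along them, and the student is refitted (Agarwal et al., 2024; Gu et al., 2024). Each update is trained on prefixes from earlier policies and then deployed on its own prefixes. A basic question is whether repeatedly making the training loss small produces a student that behaves like the teacher.

Anonymous (2026) studies this question for one round. That work bounds the student's KL error using training loss, description length, and the chi-squared divergence between the new and old prefix distributions. It shows that one round cannot avoid the shift term, and suggests sampling from the latest checkpoint while limiting the shift. It also converts the student's own KL error into a Pass@k guarantee. These results leave open what happens over many rounds, when the shift is not controlled.

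We answer this question for arbitrary teachers, student classes, and optimizers. Our main result is a uniform finite sample bound for runs of $m\ge4H$ rounds. It replaces the shift term by an observable quantity: the losses of the checkpoints on earlier batches, weighted inversely by age. If every round reaches loss $\varepsilon$ under suitable replay weights, the final squared Hellinger error is of order

$$
\frac{\log m}{\log(m/H)}\,\varepsilon
$$

plus estimation error. With a larger constant and a tail term, $H$ can be replaced by a bound on the total loss that the worst checkpoint at each token incurs along a teacher response. The required number of rounds then depends on the amount of disagreement with the teacher, regardless of response length.

We next show that the factor above is optimal over all replay weights when only the attained training loss is known. Training on the latest batch instead loses a factor of order $H$, even with exact minimization and infinite data. Finally, we determine the worst-case Pass@k gap for both rules, up to constants. At small population training loss $\varepsilon$ and with $m\ge H^2$, replay extends the range of guaranteed sampling budgets from order $1/(H\varepsilon)$ to order $1/\varepsilon$.

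## 2 Related Work

**Dataset aggregation.** Forward training advances one position per round and keeps a separate policy for each position (Ross and Bagnell, 2010). This idea also underlies our analysis, although we return one checkpoint and train all positions together. DAgger guarantees a good iterate when the learner has no regret, as exact minimization does for strongly convex losses (Ross et al., 2011). Cheng and Boots (2018) control the last iterate under strong convexity and a stability condition. Lavington et al. (2022) obtain constant regret for exact minimization when the class contains the expert. For general classes, proper learners can have linear regret (Li and Zhang, 2022). Our bounds use none of these structural assumptions, and they allow a multiplicative factor on the training loss.

**Statistical guarantees for distillation.** With teacher-generated data and a class containing the teacher, maximum likelihood has a horizon-free Hellinger guarantee (Foster et al., 2024). For student-generated data, Liu et al. (2026) give optimal oracle inequalities by running exponential weights over a finite class with importance-weighted losses. Their benchmark is the best student's error on its own prefixes, and they show that ordinary refitting can fail to approach it. We analyze ordinary refitting, with its attained training loss as the benchmark. We use their truncation of the cumulative loss, and Lemma 2(ii) is close to their transfer inequality for an accurate sampling policy. Our main task is to show that refitting produces adequate sampling policies in the first place. The benefit of refreshing rollouts is studied empirically by Hu et al. (2026) and Zhao et al. (2026).

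**Pass@k.** Pass@k measures success under repeated sampling (Chen et al., 2021), and OPD can reduce it at large budgets (Ge et al., 2026). Anonymous (2026) proves a sharp $\sqrt{k\varepsilon}$ bound when $\varepsilon$ is the student's own KL error. We find the additional term that appears when $\varepsilon$ is the training loss.

**Ordered graphs.** Our lower bound for all replay weights is a randomized form of the depth reduction argument of Valiant (1977). Spreading edges over all scales is classical for depth-robust graphs (Erdős et al., 1975; Alwen et al., 2017), and Reiher et al. (2025) study related extremal questions for monotone paths. Lemma 3 belongs to this circle of ideas. Its proof combines the binary search test of Ergün et al. (2000) with random priorities (Seidel and Aragon, 1996).

## 3 Generalization over Many Rounds

Let $X\sim\rho$ be a prompt, $Y=(Y_1,\ldots,Y_H)$ a response over a finite vocabulary, and $S_h=(X,Y_{<h})$. Fix a teacher $\pi_{\mathrm T}$ and a finite clipping level $G\ge2$. For policies $\pi$ and $\mu$, define

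$$
\ell_\pi(S):=\min\{G,\mathrm{KL}(\pi(\cdot\mid S)\|\pi_{\mathrm T}(\cdot\mid S))\},
\qquad
\mathcal R_\mu(\pi):=\mathbb E_{X,\,Y\sim\mu}\sum_{h=1}^H\ell_\pi(S_h).
$$

The student's own error is $\mathcal E(\pi):=\mathcal R_\pi(\pi)$. When clipping is inactive, this is the expected KL divergence between complete responses. We also use the squared Hellinger error

$$
\mathcal H(\pi):=\mathbb E_X\sum_y\Big(\sqrt{\pi(y\mid X)}-\sqrt{\pi_{\mathrm T}(y\mid X)}\Big)^2.
$$

Fix a countable class $\mathcal C$ and a prefix-free code with lengths $K(\pi)$ in nats, both independently of the data. Training starts from any $\pi_0$. For $s=0,\ldots,m-1$, batch $s$ consists of $n$ fresh independent trajectories from $\pi_s$, with the teacher's next-token distribution at each prefix. Any rule may then choose $\pi_{s+1}\in\mathcal C$ from the data collected so far. Write $\widehat{\mathcal R}_s(\pi)$ for the average of $\sum_h\ell_\pi(S_h)$ over batch $s$. Throughout, $c$ and $C$ are positive universal constants.

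### 3.1 An Upper Bound without Prefix Shift

Let $Q$ be the law of a fresh prompt and a teacher response. This law is used only in the analysis. For the realized checkpoints, define the *depth* of a response by

$$
\mathcal D(X,Y):=\sum_{h=1}^H\min\Big\{1,\max_{0\le t<m}\ell_{\pi_t}(S_h)\Big\}\le H.
$$

Call an integer $D$ *admissible* in either of two cases:

- $D=H$ and $m\ge4H$. In this case set $\psi_D:=0$.
- $1\le D<H$ and $m\ge20000D$. In this case set $\psi_D:=Q(\mathcal D>D)+e^{-D}$.

We have not optimized the numerical constants.

**Theorem 1** (Proved in Appendix A.1). *Let $\delta\in(0,1)$ and $\kappa(\pi):=K(\pi)+\log(m/\delta)$. Define*

$$
a(\pi):=\frac1m\sum_{s<m}\widehat{\mathcal R}_s(\pi)+\frac{\kappa(\pi)}{nm},
$$

$$
u_D:=\frac1{m\log(m/D)}\sum_{t=1}^{m-1}\left(\sum_{s<t}\frac{\widehat{\mathcal R}_s(\pi_t)}{t-s}+\frac{\kappa(\pi_t)}n\right)+\psi_D.
$$

*With probability at least $1-\delta$, every $\pi\in\mathcal C$ and every admissible $D$ satisfy*

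$$
\mathcal H(\pi)\le C\big(a(\pi)+u_D\big),
\qquad
\mathcal E(\pi)\le CHG\big(a(\pi)+u_D\big).
\tag{1}
$$

In $u_D$, each checkpoint is evaluated only on data collected before it was chosen. The learner can therefore optimize every loss that appears there. Consecutive checkpoints may have infinite chi-squared divergence.

*Proof sketch.* Follow one teacher response and assign each checkpoint an interval of positions. The interval starts when the checkpoint first disagrees noticeably with the teacher. It ends when the checkpoint assigns the prefix too little probability. If a later checkpoint's interval starts before an earlier one ends, the disagreement occurs at a prefix that the earlier checkpoint samples adequately. We call this a stall, and bound its probability by the training loss. A combinatorial inequality shows that many intervals meeting few positions must create many stalls, counted with inverse-age weights. A martingale argument shows that $O(D)$ positions meet most intervals. Small losses thus force at least half of the checkpoints to cover the whole response, with high probability.

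To apply Theorem 1, we describe training by a *schedule*: for each $1\le t\le m$, a probability vector $(w_{t,s})_{s<t}$ over the available batches. Consider

$$
w^{\mathrm{age}}_{t,s}:=\frac1{2t}+\frac{1/(t-s)}{2\sum_{i=1}^t1/i},
\qquad
A_D:=\frac{\log m}{\log(m/D)}.
\tag{2}
$$

These weights do not depend on $H$, $D$, or $m$.

**Theorem 2** (Proved in Appendix A.2). *Suppose that one of the following holds.*

*(a) Age-weighted replay with any optimizer: $\sum_{s<t}w^{\mathrm{age}}_{t,s}\widehat{\mathcal R}_s(\pi_t)\le\varepsilon$ for every $1\le t\le m$.*

*(b) Exact dataset aggregation: every $\pi_t$ with $t\ge1$ minimizes $\frac1t\sum_{s<t}\widehat{\mathcal R}_s$ over $\mathcal C$, and the minimum at $t=m$ is at most $\varepsilon$.*

*Let $\Lambda:=\max_{1\le t\le m}\kappa(\pi_t)$. On the event of Theorem 1, every admissible $D$ satisfies*

$$
\max\Big\{\mathcal H(\pi_m),\frac{\mathcal E(\pi_m)}{HG}\Big\}
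\le C\Big(A_D\,\varepsilon+\frac\Lambda n+\psi_D\Big).
\tag{3}
$$

For $D=H$, the factor $A_D$ is $O(\log H)$ after $4H$ rounds and at most two after $H^2$ rounds. At zero training loss, Eq. (3) gives $\mathcal E(\pi_m)=O(HG\Lambda/n)$. Apart from the $\log m$ in $\Lambda$, this is the order of the bound of Anonymous (2026, Theorem 1) with its shift set to zero.

### 3.2 Lower Bounds for Replay Schedules

The factor multiplying $\varepsilon$ persists with infinite data. Say that $\pi_0,\ldots,\pi_m$ *fit $w$ at level $\varepsilon$* if

$$
\sum_{s<t}w_{t,s}\mathcal R_{\pi_s}(\pi_t)\le\varepsilon
\qquad\text{for all }1\le t\le m.
$$

Our proofs show that Eq. (3) holds without $\Lambda/n$ for every sequence that fits $w^{\mathrm{age}}$ at level $\varepsilon$. The next theorem gives the converse.

**Theorem 3** (Proved in Appendix A.3). *Let $H\ge16$, $m\ge2$, and $\varepsilon>0$. For each row of the table, there are a teacher and checkpoints, on three tokens and with inactive clipping, that fit the schedule at level $\varepsilon$ and satisfy*

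$$
\mathcal H(\pi_t)\ge c\min\{1,B\varepsilon\},
\qquad
\mathcal E(\pi_t)\ge cH\min\{1,B\varepsilon\}
\qquad\text{for every }t.
$$

| | Schedule | Factor $B$ |
|---|---|---|
| (a) | Any schedule, with $m\ge4H$ | $A_H$ |
| (b) | Uniform on the last $\min\{t,W\}$ batches, for any $1\le W\le\infty$ | $\sqrt H$ |
| (c) | Uniform on all batches | $H/\log m$ |
| (d) | Latest batch only | $H$ |

*In (a), one sequence fits all schedules simultaneously. If $m<H/8$, one sequence fits all schedules at level zero and has $\mathcal H(\pi_t)\ge1/4$ for every $t$.*

Thus Eq. (2) is optimal up to a constant for all $m\ge4H$, and order $H$ rounds are necessary in the worst case. Padding a shorter instance gives the Hellinger bound in (a) with $A_D$ and depth at most $D$, whenever $16\le D\le\min\{H,m/4\}$.

Row (c) is consistent with Theorem 2(b), because its checkpoints are only approximate minimizers. Uniform aggregation can amplify optimization error by $H/\log m$. Age weighting limits this amplification to $O(A_H)$.

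### 3.3 Training on the Latest Batch

Training without replay also has a guarantee that needs no bound on the shift. Its factor $H$ is unavoidable even under exact minimization.

**Theorem 4** (Proved in Appendix A.4). *Let $m>H\ge16$.*

*(a) With probability at least $1-\delta$, if $\widehat{\mathcal R}_{t-1}(\pi_t)\le\varepsilon$ for all $1\le t\le m$, then*

$$
\max\Big\{\mathcal H(\pi_m),\frac{\mathcal E(\pi_m)}{HG}\Big\}\le CH\Big(\varepsilon+\frac\Lambda n\Big).
$$

*(b) For every $0<\eta\le1/H$, there are a teacher, a finite class, and an initial student with the following properties. Some candidate $\pi^*$ has $\mathcal R_\mu(\pi^*)=\eta$ for every $\mu$. The updates $\pi_t=\arg\min_{\pi\in\mathcal C}\mathcal R_{\pi_{t-1}}(\pi)$ are unique and cycle forever. Every checkpoint has $\mathcal H(\pi_t)\ge cH\eta$ and $\mathcal E(\pi_t)\ge cH^2\eta$.*

*(c) For every $n\ge H$, there are a teacher, a class of at most $H^2$ policies containing it, and a learner that starts at the teacher and has zero loss on the latest batch in every round, such that $\mathbb E\,\mathcal H(\pi_m)\ge cH/n$.*

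## 4 Pass@k Performance over Many Rounds

**Definition 1** (Pass@k; Chen et al., 2021). Fix a set of correct responses for each prompt, and let $p_\pi(X)$ be its probability under $\pi$. Then $\mathsf{Pass}_k(\pi):=\mathbb E_X[1-(1-p_\pi(X))^k]$.

For fixed $H$ and $m$, let $\Gamma_k(w,\varepsilon)$ be the supremum of $|\mathsf{Pass}_k(\pi_m)-\mathsf{Pass}_k(\pi_{\mathrm T})|$. It ranges over vocabularies, prompt distributions, teachers, sets of correct responses, and checkpoints that fit $w$ at level $\varepsilon$. Write $w^{\mathrm{last}}$ for the schedule that uses only the latest batch.

**Theorem 5** (Proved in Appendix A.5). *On the event of Theorem 1, for every $\pi\in\mathcal C$, admissible $D$, choice of correct responses, and $k\ge1$,*

$$
|\mathsf{Pass}_k(\pi)-\mathsf{Pass}_k(\pi_{\mathrm T})|\le C\Big(\sqrt{k\,a(\pi)}+k\,u_D\Big).
\tag{4}
$$

*Moreover, for $H\ge16$, $m\ge4H$, $k\ge1$, and $\varepsilon>0$, with universal implicit constants,*

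$$
\inf_w\Gamma_k(w,\varepsilon)\asymp\Gamma_k(w^{\mathrm{age}},\varepsilon)\asymp\min\{1,\sqrt{k\varepsilon}+kA_H\varepsilon\},
\tag{5}
$$

$$
\Gamma_k(w^{\mathrm{last}},\varepsilon)\asymp\min\{1,\sqrt{k\varepsilon}+kH\varepsilon\}.
\tag{6}
$$

The square root term comes from imperfect fit on well-sampled prefixes. The linear term comes from teacher responses that the sampling policies fail to cover. For $m\ge H^2$, Eq. (5) becomes $\Theta(\min\{1,\sqrt{k\varepsilon}\})$. Training loss then guarantees as much about Pass@k as the student's own KL error does.

**Remark.** In the construction for Eq. (6), every checkpoint loses a correct continuation that has teacher probability of order $H\varepsilon$. When $H\varepsilon$ is small, this barely affects Pass@1, but it causes a constant Pass@k loss at $k$ of order $1/(H\varepsilon)$. Further rounds do not repair it.

## 5 Conclusion

Over enough rounds, training loss controls the error of an OPD student without any bound on prefix shift. The replay schedule determines the cost of this conversion. Age weighting attains the optimal worst-case factor $\log m/\log(m/H)$ for $m\ge4H$, while using only the latest batch costs order $H$. The same factors govern Pass@k.

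The bounds are informative when the loss summed over a response is small, and they do not assert that a given optimizer reaches such a loss. Theorem 3 concerns weights on whole batches and guarantees based on attained loss. It does not rule out a better factor for exact aggregation or for methods that reweight individual prefixes. We have not tested the schedule on language models.

## A Proofs

### A.1 Proof of Theorem 1

Steps 1–4 prove a population inequality for arbitrary fixed checkpoints. Step 5 passes to empirical losses.

Work under $Q$ with the filtration $\mathcal F_h=\sigma(X,Y_1,\ldots,Y_h)$. For a policy $\pi$, put

$$
W_h^\pi:=\prod_{i\le h}\frac{\pi(Y_i\mid S_i)}{\pi_{\mathrm T}(Y_i\mid S_i)},
\qquad
L_h^\pi:=\sum_{i\le h}\ell_\pi(S_i).
$$

The process $L^\pi$ is predictable: $L_h^\pi$ is $\mathcal F_{h-1}$-measurable. Define the truncated risk

$$
\overline{\mathcal R}_\mu(\pi):=\mathbb E_\mu\min\{1,L_H^\pi\}\le\mathcal R_\mu(\pi).
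$$

Set $\theta:=1/480$. With minima over $1\le h\le H$ and $\min\emptyset=\infty$, define

$$
\tau_\pi:=\min\{h:|\sqrt{W_h^\pi}-1|>1/2\},
\qquad
\zeta_\pi:=\min\{h:L_h^\pi>\theta\},
$$

$$
\alpha_\pi:=\tau_\pi\wedge\zeta_\pi,
\qquad
\sigma_\pi:=\min\{h:W_h^\pi<1/16\}.
$$

Then $\alpha_\pi\le\sigma_\pi$, and $1/4\le W_h^\pi\le9/4$ for $h<\tau_\pi$. We use the index $t$ for quantities belonging to $\pi_t$.

**1. Comparing two policies.** We begin with the standard Hellinger process calculation (Jacod and Shiryaev, 2003).

**Lemma 1.** *Let $\nu\in\{0,\ldots,H\}$ be a stopping time. Let $\widetilde\pi$ follow $\pi$ at steps $h\le\nu\wedge\tau_\pi$ and follow the teacher otherwise. Then*

$$
\mathcal H(\widetilde\pi)\le\tfrac32\,\mathbb E_QL_\nu^\pi,
\qquad
Q(\tau_\pi\le\nu)\le6\,\mathbb E_QL_\nu^\pi.
$$

*Proof.* The event $\{h\le\nu\wedge\tau_\pi\}$ is determined by $S_h$, so $\widetilde\pi$ is a policy. At prefixes of teacher probability zero, let it follow the teacher. Its likelihood ratio is $\widetilde W_h=W^\pi_{h\wedge\nu\wedge\tau_\pi}$.

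Let $g(S):=\sum_y(\sqrt{\pi(y\mid S)}-\sqrt{\pi_{\mathrm T}(y\mid S)})^2$, where the sum is over tokens. This is at most both $2$ and the next-token KL, so $g\le\ell_\pi$. Direct calculation gives

$$
\mathbb E_Q\Big[\sqrt{\widetilde W_h}\,\Big|\,\mathcal F_{h-1}\Big]
=\sqrt{\widetilde W_{h-1}}\Big(1-\tfrac12g(S_h)\mathbf 1\{h\le\nu\wedge\tau_\pi\}\Big).
$$

Telescoping,

$$
\mathcal H(\widetilde\pi)=2-2\,\mathbb E_Q\sqrt{\widetilde W_H}
=\mathbb E_Q\sum_{h\le\nu\wedge\tau_\pi}\sqrt{W_{h-1}^\pi}\,g(S_h)
\le\tfrac32\,\mathbb E_QL_\nu^\pi.
$$

On $\{\tau_\pi\le\nu\}$ we have $(\sqrt{\widetilde W_H}-1)^2>1/4$. The $Q$-expectation of this square is at most $\mathcal H(\widetilde\pi)$, so Markov's inequality gives the second claim. □

**Lemma 2.** *For policies $\mu$ and $\pi$, let $r:=\overline{\mathcal R}_\mu(\pi)$ and $v:=Q(\sigma_\mu<\infty)$.*

*(i) $Q(\alpha_\pi\le\sigma_\mu\wedge H)\le Cr$.*

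*(ii) We have $\mathcal H(\pi)\le C(r+v)$ and $\mathcal E(\pi)\le CHG(r+v)$. For every $k$ and every choice of correct responses,*

$$
|\mathsf{Pass}_k(\pi)-\mathsf{Pass}_k(\pi_{\mathrm T})|\le C(\sqrt{kr}+kv).
$$

*Proof.* The increment $e_h:=\min\{1,L_h^\pi\}-\min\{1,L_{h-1}^\pi\}$ is a nonnegative function of $S_h$. On $\{h\le\sigma_\mu\}$ we have $W_{h-1}^\mu\ge1/16$. Hence

$$
\mathbb E_Q\min\{1,L^\pi_{\sigma_\mu\wedge H}\}
\le16\sum_h\mathbb E_Q[W_{h-1}^\mu e_h]
\le16\sum_h\mathbb E_\mu e_h=16r.
\tag{7}
$$

By predictability, $\nu:=\min\{\sigma_\mu,H,\zeta_\pi-1\}$ is a stopping time. Since $L_\nu^\pi\le\theta$, Eq. (7) gives $\mathbb E_QL_\nu^\pi\le16r$.

If $\alpha_\pi\le\sigma_\mu\wedge H$, then either $\zeta_\pi\le\sigma_\mu\wedge H$ or $\tau_\pi\le\nu$. The first event has probability at most $16r/\theta$ by Eq. (7). The second has probability at most $96r$ by Lemma 1. This proves (i).

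For (ii), take $\widetilde\pi$ from Lemma 1, so that $\mathcal H(\widetilde\pi)\le24r$. Let $E$ consist of the pairs $(x,y)$ with $\pi_{\mathrm T}(y\mid x)>0$ and $\sigma_\mu=\alpha_\pi=\infty$. By (i), $Q(E^c)\le v+Cr$. The policies $\pi$ and $\widetilde\pi$ assign the same probability to each response in $E$. Using $p\le2q+2(\sqrt p-\sqrt q)^2$, we obtain

$$
\mathbb E_X\mathrm{TV}(\pi,\widetilde\pi)\le\Pr_\pi(E^c)=\Pr_{\widetilde\pi}(E^c)
\le2Q(E^c)+2\mathcal H(\widetilde\pi)\le C(r+v).
\tag{8}
$$

Squared Hellinger distance is at most twice total variation, so the triangle inequality gives the bound on $\mathcal H(\pi)$.

On $E$ we have $W_H^\pi\le9/4$ and $\nu=H$. Therefore

$$
\mathcal E(\pi)\le HG\Pr_\pi(E^c)+\tfrac94\,\mathbb E_QL_\nu^\pi\le CHG(r+v).
$$

Finally, total variation is at most Hellinger distance, and squared Hellinger distance is subadditive over independent samples. By Jensen's inequality, the Pass@k values of $\widetilde\pi$ and $\pi_{\mathrm T}$ differ by at most $\sqrt{k\mathcal H(\widetilde\pi)}$. By Eq. (8), those of $\pi$ and $\widetilde\pi$ differ by at most $Ck(r+v)$. The term $kr$ is at most $\sqrt{kr}$ when $kr\le1$, and the claim is trivial otherwise. □

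**2. Counting stalls.** Fix a teacher response. Give each checkpoint $t<m$ the interval $I_t:=[\alpha_t,\sigma_t]$. Call a pair $s<t<m$ *stalled* if $\alpha_t\le\sigma_s\wedge H$, and set

$$
V:=\sum_{(s,t)\text{ stalled}}\frac1{t-s}.
$$

**Lemma 3.** *Suppose that a set of at most $J$ positions in $\{1,\ldots,H\}$ meets $I_t$ for every $t$ in a nonempty set $\mathcal B$. Then*

$$
V\ge\frac{|\mathcal B|}2\log\frac{|\mathcal B|}J.
$$

*Proof.* Give the indices independent uniform priorities $\xi_0,\ldots,\xi_{m-1}$. Say that $t$ *sees* $u\ne t$ if $u$ has the largest priority among the indices between $t$ and $u$, inclusive. Call $t\in\mathcal B$ *clean* if it sees no index with which it forms a stalled pair.

Two clean intervals cannot share a position $h\le H$. Suppose that $s<t$ are clean and $h\in I_s\cap I_t$. Let $u$ have the largest priority in $[s,t]$. If $u\in\{s,t\}$, one endpoint sees the other, although $(s,t)$ is stalled. Otherwise both endpoints see $u$. If $\alpha_u\le h$, then $(s,u)$ is stalled. If $\alpha_u>h$, then $\sigma_u>h\ge\alpha_t$, so $(u,t)$ is stalled. Each case is a contradiction. Hence at most $J$ indices are clean.

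Fix $t\in\mathcal B$. It sees $t+i$ exactly when $\xi_{t+i}$ is a record of the sequence $\xi_t,\xi_{t+1},\ldots$. These record events are independent and have probabilities $1/(i+1)$ (Rényi, 1962). The probability that $t$ sees no stalled partner on its right is therefore a product of factors $i/(i+1)\ge e^{-1/i}$, one for each such partner $t+i$. The same holds on its left.

Given $\xi_t$, the two sides are independent, and both conditional probabilities are nondecreasing in $\xi_t$. The two events are thus nonnegatively correlated. If $v_t$ is the sum of $1/|t-u|$ over the stalled partners $u$ of $t$, then $t$ is clean with probability at least $e^{-v_t}$. Since $\sum_{t\in\mathcal B}v_t\le2V$, Jensen's inequality gives

$$
J\ge\sum_{t\in\mathcal B}e^{-v_t}\ge|\mathcal B|\,e^{-2V/|\mathcal B|}.
\qquad\square
$$

**3. Replacing length by depth.**

**Lemma 4.** *Let $D\ge1$ be an integer. Outside an event of probability at most $Q(\mathcal D>D)+e^{-D}$, some set of at most $2400D$ positions in $\{1,\ldots,H\}$ meets all but at most $m/4$ of the intervals $I_t$ with $\alpha_t<\infty$.*

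*Proof.* Set $j:=D/\theta=480D$, and define

$$
b_h:=\frac j{\theta m}\sum_{t<m}\min\{L_h^t,2\theta\},
$$

$$
M_h:=\frac1\theta\sum_{i\le h}\min\Big\{1,\max_{t<m}\ell_{\pi_t}(S_i)\Big\}
+b_h+\frac jm\,\#\{t<m:\alpha_t\le h\}.
$$

All three terms of $M_h$ are nondecreasing. Set $\gamma_0:=0$. Let $\gamma_{i+1}$ be the first $h>\gamma_i$ with $M_h-M_{\gamma_i}\ge1$, or $H$ if there is none. These are stopping times.

If $\mathcal D\le D$, then $M_H\le j+2j+j=4j$, so $\gamma_{4j+1}=H$. We use the positions $\gamma_1,\ldots,\gamma_{4j+1}$, of which there are at most $5j=2400D$. An interval with finite left endpoint that misses them lies strictly inside a gap. Thus it suffices to bound $\sum_{i=0}^{4j}Z_i$, where

$$
Z_i:=\#\{t<m:\gamma_i<\alpha_t\le\sigma_t<\gamma_{i+1}\}.
$$

The variable $Z_i$ is $\mathcal F_{\gamma_{i+1}}$-measurable. From $\gamma_i$ until just before $\gamma_{i+1}$, each term of $M$ increases by less than one. The third term gives $Z_i\le m/j$.

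Condition on $\mathcal F_{\gamma_i}$ and consider $t$ with $\alpha_t>\gamma_i$. Then $W_{\gamma_i}^t\ge1/4$ and $L_{\gamma_i}^t\le\theta$. Let $\nu_t$ be the largest $h\in[\gamma_i,H]$ such that

$$
L_h^t\le2\theta
\qquad\text{and}\qquad
b_h-b_{\gamma_i}<1.
$$

Both processes are predictable and nondecreasing, so $\nu_t$ is a stopping time.

Suppose that $Z_i$ counts $t$. The first term of $M$ shows that $L_{\sigma_t}^t-L_{\gamma_i}^t<\theta$, and the second shows that $b_{\sigma_t}-b_{\gamma_i}<1$. Hence $\sigma_t\le\nu_t$. Also $W_{\sigma_t}^t/W_{\gamma_i}^t<1/4$. Apply Lemma 1 to the remainder of the response, treating $(X,Y_{\le\gamma_i})$ as the prompt. The conditional probability that $Z_i$ counts $t$ is at most

$$
6\,\mathbb E_Q\big[L_{\nu_t}^t-L_{\gamma_i}^t\mid\mathcal F_{\gamma_i}\big].
$$

Summed over these $t$, the loss increments are at most

$$
\frac{\theta m}j\big(b_{\max_t\nu_t}-b_{\gamma_i}\big)\le\frac{\theta m}j.
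$$

Consequently, $z_i:=jZ_i/m$ lies in $[0,1]$ and satisfies $\mathbb E_Q[z_i\mid\mathcal F_{\gamma_i}]\le6\theta$. Using $e^z\le1+2z$ on $[0,1]$ and conditioning successively,

$$
\mathbb E_Q\exp\Big(\sum_{i=0}^{4j}z_i\Big)\le e^{60\theta j}=e^{j/8}.
$$

Markov's inequality gives $Q(\sum_iZ_i>m/4)\le e^{-j/8}\le e^{-D}$. □

**4. The population bound.** Let $\mu$ choose one of $\pi_0,\ldots,\pi_{m-1}$ uniformly and follow it for the entire response. Then

$$
W_h^\mu=\frac1m\sum_{t<m}W_h^t,
\qquad
\overline{\mathcal R}_\mu(\pi)=\frac1m\sum_{s<m}\overline{\mathcal R}_{\pi_s}(\pi).
\tag{9}
$$

If at least half of the checkpoints have $\alpha_t=\infty$, then $W_h^\mu\ge1/8$ for all $h$. Thus, on $\{\sigma_\mu<\infty\}$, more than $m/2$ checkpoints have $\alpha_t<\infty$.

For $D=H$, apply Lemma 3 to these checkpoints and all $H$ positions. Since $m\ge4H$,

$$
V\ge\frac m4\log\frac m{2H}\ge\frac m8\log\frac mH.
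$$

For admissible $D<H$, use the positions from Lemma 4. Outside an event of probability at most $\psi_D$, they meet at least $m/4$ intervals. Since $m\ge20000D$,

$$
V\ge\frac m8\log\frac m{9600D}\ge c\,m\log\frac mD.
$$

Lemma 2(i) bounds the probability that $(s,t)$ is stalled by $C\overline{\mathcal R}_{\pi_s}(\pi_t)$. In both cases, Markov's inequality yields

$$
Q(\sigma_\mu<\infty)\le\psi_D+\frac C{m\log(m/D)}\sum_{s<t<m}\frac{\overline{\mathcal R}_{\pi_s}(\pi_t)}{t-s}.
\tag{10}
$$

Eqs. (9)–(10) and Lemma 2(ii) prove the population versions of Eqs. (1) and (4). These have $\mathcal R_{\pi_s}$ in place of $\widehat{\mathcal R}_s$, have no $\kappa$ terms, and hold for arbitrary policies.

**5. Empirical losses.** Fix $\pi\in\mathcal C$ and deterministic weights $\beta_s\in[0,1]$. Let $U_{s,i}$ be the value of $\min\{1,L_H^\pi\}$ on trajectory $i$ of batch $s$. Given everything preceding that trajectory, its mean is $\overline{\mathcal R}_{\pi_s}(\pi)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives

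$$
\mathbb E\exp\Big(\sum_{s<m}\sum_{i\le n}\beta_s\big(\tfrac12\overline{\mathcal R}_{\pi_s}(\pi)-U_{s,i}\big)\Big)\le1.
$$

Thus, except with probability $e^{-\kappa(\pi)}$,

$$
\sum_s\beta_s\overline{\mathcal R}_{\pi_s}(\pi)\le2\sum_s\beta_s\widehat{\mathcal R}_s(\pi)+\frac{2\kappa(\pi)}n.
\tag{11}
$$

Use the vector $\beta_s=1$ and the $m-1$ vectors $\beta_s=\mathbf 1\{s<t\}/(t-s)$ for $1\le t<m$. By Kraft's inequality, Eq. (11) holds for all these vectors and all candidates with probability at least $1-\delta$. In particular, it holds for the checkpoints chosen from the data. Substituting it into Eqs. (9)–(10) and applying Lemma 2(ii) proves Eqs. (1) and (4). □

### A.2 Proof of Theorem 2

*Proof.* We show in both cases that

$$
\frac1m\sum_{s<m}\widehat{\mathcal R}_s(\pi_m)\le2\varepsilon,
\qquad
\sum_{s<t<m}\frac{\widehat{\mathcal R}_s(\pi_t)}{t-s}\le2m(1+\log m)\varepsilon.
\tag{12}
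$$

In case (a), these follow from the two summands of $w^{\mathrm{age}}$, respectively.

In case (b), the first inequality is immediate. For the second, we apply the be-the-leader comparison (Kalai and Vempala, 2005) at every lag. Set $F_t:=\min_{\pi\in\mathcal C}\sum_{s<t}\widehat{\mathcal R}_s(\pi)$, with $F_0=0$, and $\Delta_s:=F_{s+1}-F_s\ge0$. For $r<t$,

$$
\sum_{s=r}^{t-1}\widehat{\mathcal R}_s(\pi_t)
=F_t-\sum_{s<r}\widehat{\mathcal R}_s(\pi_t)
\le F_t-F_r=\sum_{s=r}^{t-1}\Delta_s.
$$

The weights $1/(t-s)$ increase with $s$, so they are a nonnegative combination of the indicators of the ranges $[r,t-1]$. Therefore

$$
\sum_{s<t<m}\frac{\widehat{\mathcal R}_s(\pi_t)}{t-s}
\le\sum_{s<t<m}\frac{\Delta_s}{t-s}
\le(1+\log m)F_m\le m(1+\log m)\varepsilon.
$$

Since $m/D\ge4$, Eq. (12) gives $a(\pi_m)\le2\varepsilon+\Lambda/n$ and $u_D\le4A_D\varepsilon+\Lambda/n+\psi_D$. Theorem 1 completes the proof. The same argument applies to population losses, without $\Lambda/n$. □

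### A.3 Proof of Theorem 3

*Proof.* **1. The construction.** Let $d:=\lfloor(H-1)/4\rfloor$, so that $d\ge\max\{3,H/8\}$. The vocabulary is $\{0,1,\star\}$. The teacher's first token is $\star$ with probability $p\in(0,1/2]$ and is otherwise a fair bit. Each later token is independent, with probabilities $(1/4,1/4,1/2)$ for $(0,1,\star)$.

The prompt specifies a level $\lambda_t\in\{0,\ldots,d-1\}$ and a pattern $z_t\in\{0,1\}^H$ for each checkpoint. The patterns are uniform, mutually independent, and independent of the levels. We choose the joint law of the levels below.

A prefix is *active for $t$* if it starts with $\star$, contains exactly $\lambda_t$ further stars, and the tokens after its last star form a possibly empty initial segment of $z_t$. At an active prefix, $\pi_t$ emits the next bit of $z_t$ deterministically. Elsewhere it equals the teacher. Its token KL is $\log4<2$ at active prefixes and zero elsewhere. Once its own generation becomes active, it stays active.

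Let $s\ne t$. If $\lambda_s<\lambda_t$, no prefix generated by $\pi_s$ is active for $t$. In any case, the response of $\pi_s$ is independent of $z_t$ given the levels. After the relevant star, it matches $i$ bits of $z_t$ with probability at most $2^{-i}$. It therefore contains at most two active prefixes in expectation, and

$$
\mathcal R_{\pi_s}(\pi_t)\le3p\Pr(\lambda_t\le\lambda_s).
\tag{13}
$$

Call a response correct if it starts with $\star$ and contains at least $d$ further stars. Among $2d$ fair trials, at least $d$ succeed with probability at least $1/2$. The teacher is thus correct with probability at least $p/2$ on every prompt, while $\pi_t$ is never correct. For the same reason, with probability at least $p/2$, the generation of $\pi_t$ is active after at most $2d+1$ tokens. At least $(H-1)/2$ tokens then remain. Consequently,

$$
\mathcal H(\pi_t)\ge\frac p2,
\qquad
\mathcal E(\pi_t)\ge\frac{pH}4,
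\qquad
\mathsf{Pass}_k(\pi_{\mathrm T})-\mathsf{Pass}_k(\pi_t)\ge1-e^{-kp/2}\ge\frac{\min\{1,kp\}}4.
\tag{14}
$$

It remains to choose levels such that

$$
\sum_{s<t}w_{t,s}\Pr(\lambda_t\le\lambda_s)\le\frac CB
\qquad\text{for all }t.
\tag{15}
$$

Taking $p=\min\{1/2,B\varepsilon/(3C)\}$ then proves the stated bounds.

**2. Arbitrary schedules.** Write each index $t$ with $N:=\lceil\log_2(m+1)\rceil$ bits. Choose a uniformly random set of $b:=\lfloor\log_2d\rfloor$ bit positions. Let $\lambda_t$ be the number formed by those bits of $t$, in their original order. For $s<t$, we have $\lambda_s<\lambda_t$ whenever their most significant differing bit is retained. Since $m\ge4H$,

$$
\Pr(\lambda_t\le\lambda_s)\le\frac{N-b}N\le\frac{\log(64m/H)}{\log m}\le\frac4{A_H}.
$$

This holds for every pair, so it proves (a) for all schedules at once. If $m<H/8$, take $\lambda_t=t$ and $p=1/2$ instead. All risks in Eq. (13) with $s<t$ then vanish.

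**3. Sliding windows.** Let $q_t:=\sum_{i=1}^t1/\min\{i,W\}$ and $J:=\sqrt d$. With $U$ uniform on $[0,d)$, set

$$
\lambda_t:=\lfloor Jq_t+U\rfloor\bmod d.
$$

For $s<t$, put $x:=J(q_t-q_s)$. The two floors coincide with probability $(1-x)_+$. A multiple of $d$ lies in $(Jq_s+U,Jq_t+U]$ with probability at most $x/d$. If neither event occurs, then $\lambda_s<\lambda_t$.

Let $v:=\min\{t,W\}$. Since $q_t-q_{t-i}\ge i/v$,

$$
\frac1v\sum_{i=1}^v\big(1-J(q_t-q_{t-i})\big)_+\le\int_0^\infty(1-Jy)_+\,dy=\frac1{2J}.
\tag{16}
$$

Also,

$$
\frac1v\sum_{i=1}^v(q_t-q_{t-i})=\frac1v\sum_{i=t-v+1}^t\frac{i-(t-v)}{\min\{i,W\}}\le1.
$$

The left side of Eq. (15) is at most $1/(2J)+J/d\le2/\sqrt d$, proving (b).

**4. Uniform aggregation and the latest batch.** For (c), take $W=\infty$, $J=(d-1)/q_m$, and $\lambda_t=\lfloor Jq_t+U\rfloor$, with $U$ uniform on $[0,1)$. The levels are nondecreasing and at most $d-1$. Only ties contribute to Eq. (15), so Eq. (16) bounds its left side by $q_m/(2(d-1))\le C\log m/H$.

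For (d), take $\lambda_t=(t+U)\bmod d$, with $U$ uniform on $\{0,\ldots,d-1\}$. Then $\Pr(\lambda_t\le\lambda_{t-1})=1/d$. □

### A.4 Proof of Theorem 4

*Proof.* **1. The upper bound.** Consider the $H+1$ checkpoints $m-1-H,\ldots,m-1$. Suppose that $\sigma_{m-1}<\infty$ and no consecutive pair among them is stalled. Working backward gives $\alpha_{t-1}\le\sigma_{t-1}<\alpha_t\le H$ at every step. This produces $H+1$ distinct integers in $\{1,\ldots,H\}$, which is impossible. Lemma 2(i) therefore yields

$$
Q(\sigma_{m-1}<\infty)\le C\sum_{t=m-H}^{m-1}\overline{\mathcal R}_{\pi_{t-1}}(\pi_t).
\tag{17}
$$

Use Eq. (11) for all candidates and the $m$ unit weight vectors. Lemma 2(ii), with $\mu=\pi_{m-1}$ and $\pi=\pi_m$, proves (a).

**2. A cycle of exact minimizers.** Use Appendix A.3 with $p=d\eta/4$ and $d$ students $\pi_0,\ldots,\pi_{d-1}$, whose levels are $\lambda_t=(t+U)\bmod d$. Read their indices modulo $d$. Add a candidate $\pi^*$ that differs from the teacher only at the first token, with KL equal to $\eta$. It exists by continuity, since $\eta<\log2\le\log(1/p)$. Its risk is $\eta$ under every sampling policy.

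Let $f_i$ be the expected loss of a student of level $i$ on responses from a student of higher level. The latter follows the teacher until it has more than $i$ further stars, so $f_i$ does not depend on its exact level. Moreover, $0<f_i\le3p$. For $1\le r<d$, we have $\lambda_{s+r}<\lambda_s$ exactly when $\lambda_{s+r}<r$. Hence

$$
\mathcal R_{\pi_s}(\pi_{s+r})=\frac1d\sum_{i<r}f_i.
$$

This is strictly increasing in $r$. At $r=1$ it is at most $3p/d<\eta$, whereas $\mathcal R_{\pi_s}(\pi_s)\ge pH/4>3p/d$. The unique minimizer is therefore $\pi_{s+1}$. Starting from $\pi_0$, the updates cycle, and Eq. (14) proves (b).

**3. Accumulation of sampling error.** Let prompts be uniform on $\{1,\ldots,n\}$, and use the same teacher with $p=1/2$. For $0\le r\le d$ and $0\le i<d$, define $\pi^{r,i}$ as follows. On prompts at most $r$, it is the student with level $i$ and the all-zero pattern. On other prompts, it is the teacher. There are at most $d(d+1)\le H^2$ candidates.

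The learner outputs the teacher until the last $d$ rounds, which it indexes by $i=0,\ldots,d-1$. It starts with $r=0$. In each of these rounds, it increases $r$ by one if prompt $r+1$ is absent from the latest batch, and then outputs $\pi^{r,i}$.

Its loss on that batch is zero. Any newly affected prompt is absent, and responses to previously affected prompts were generated at level $i-1$. Each increase has conditional probability $(1-1/n)^n\ge1/4$, so the final $r$ has mean at least $d/4$. Each affected prompt contributes at least $1/(4n)$ to $\mathcal H$. Thus $\mathbb E\,\mathcal H(\pi_m)\ge d/(16n)$, proving (c). □

### A.5 Proof of Theorem 5

*Proof.* Eq. (4) was proved in Appendix A.1. Its population version, with $D=H$ and the population version of Eq. (12), gives the upper bound in Eq. (5). Eq. (17) and Lemma 2(ii) give the upper bound in Eq. (6).

For the lower bounds, Eqs. (14)–(15) give a gap of at least $c\min\{1,kA_H\varepsilon\}$ for every schedule, and at least $c\min\{1,kH\varepsilon\}$ for $w^{\mathrm{last}}$.

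For the square root term, we use Theorem 4 of Anonymous (2026). It states that, for every $k\ge1$ and $0<\varepsilon'\le1/(80k)$, there is an instance with one-token responses whose student has expected KL error $\varepsilon'$ and Pass@k at least $\frac3{40}\sqrt{k\varepsilon'}$ below the teacher's. Take $\varepsilon'=\min\{\varepsilon,1/(80k)\}$, append $H-1$ tokens on which both policies agree, and let every checkpoint equal this student. The sequence fits every schedule at level $\varepsilon$ and has gap at least $c\min\{1,\sqrt{k\varepsilon}\}$.

Taking the larger of the two lower bounds proves Eqs. (5) and (6). □
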